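# ON THE NUMBER OF TRIGONOMETRIC COEFFICIENTS NEEDED TO ESTIMATE AN ANALYTIC DENSITY

Claude

*Autonomous unpublished manuscript*

We consider densities on an interval which are analytic and uniformly bounded in a fixed symmetric, simply connected neighbourhood, but need not be periodic. The minimax rate $n^{-1}\log n$ for the mean integrated square error can be attained from the first $m\sim c(\log n)^2/\log\log n$ empirical Fourier, cosine or sine coefficients if $c>\gamma$. No function of those coefficients attains it if $c<\gamma$. We determine $\gamma$ for each of the three series, and find that it is never larger for the Fourier series than for the cosine series. The method also proves a conjectured bound on polynomials in terms of their Fourier sums.

*AMS subject classification.* Primary 62G07; secondary 62C20, 42A10.

*Key words and phrases.* Analytic density; edge effect; Fourier series; Gibbs phenomenon; harmonic measure; minimax lower bound.

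**1. Introduction.** Hall (1981) showed that edge effects limit the accuracy of trigonometric series estimates, however smooth the density may be. Unless boundary conditions hold, the mean integrated square error (MISE) is at best of order $n^{-1/2}$ for the Fourier and sine series, and $n^{-3/4}$ for the cosine series. We ask how far these rates can be improved by making the best possible use, linear or not, of the same empirical coefficients.

We treat analytic densities, for which the minimax rate from the whole sample is $n^{-1}\log n$; see Ibragimov (2001). In the periodic case the ordinary Fourier estimate attains this rate with $O(\log n)$ terms. We shall see that without periodicity every estimator based on $O(\log n)$ terms loses a power of $n$. When $m/\log n\to\infty$, the minimax MISE from $m$ coefficients is of order

$$n^{-1}\log n+n^{-1}\exp\{(\gamma+o(1))(\log n)^2/m\}.$$

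The second term is the part of the edge effect which no correction removes. Each endpoint has a constant determined by the region of analyticity. For the Fourier series $\gamma$ depends on the mean of these two constants, and for the cosine and sine series on their maximum. When the constants differ, the advantage of the cosine series in Hall's expansions is therefore reversed.

The closest earlier work is in numerical analysis. Hrycak and Gröchenig (2010) showed that a polynomial of degree $k$ is stably determined by $O(k^2)$ Fourier coefficients; see also Adcock and Hansen (2012). In our problem this corresponds to $m$ of order $(\log n)^2$. Adcock, Hansen and Shadrin (2014) proved that the condition number is at least $c^{k^2/m}$ for some $c>1$, and deduced a barrier to the stable removal of the Gibbs phenomenon. Their polynomials suggest the form of our lower bound, though not its constant. Following Hrycak and Gröchenig, they conjectured an upper bound of the same form. We prove it in Section 5, and obtain the sharp exponent when $k\ll m\ll k^2$.

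The statistical problem has a further difficulty. The law of the first $m$ empirical coefficients depends on more than their means, and a lower bound must allow for estimators which exploit this.

**2. Estimators based on $m$ coefficients.** Let $I=[0,\pi]$. Let $D\ne\mathbb C$ be a simply connected domain containing $I$ and symmetric about the real axis. Fix $L>1/\pi$, and let $\mathcal A$ be the class of densities on $I$ which extend analytically to $D$ with $|f|\le L$ there.

Given an independent sample $X_1,\dots,X_n$ from $f$, put $\hat a_j=n^{-1}\sum_i\cos jX_i$ and $\hat b_j=n^{-1}\sum_i\sin jX_i$. We compare three sets of statistics, each consisting of $m$ or $m-1$ numbers:

- *Fourier:* $\hat a_j$ and $\hat b_j$ for even $j$, $2\le j\le m$;
- *cosine:* $\hat a_1,\dots,\hat a_m$;
- *sine:* $\hat b_1,\dots,\hat b_m$.

The first is the usual Fourier system, transferred from $(-\pi,\pi)$ to $I$. Write $\|\cdot\|$ for the norm of $L^2(I)$, and define

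$$R(m,n)=\inf_{\hat f}\ \sup_{f\in\mathcal A}E\|\hat f-f\|^2,$$

where $\hat f$ ranges over all measurable functions of the chosen statistics.

Let $\varphi$ map $D$ conformally onto the unit disc and be real on $I$. For $s\ge1$ let $h_s$ be the continuous function on $|w|\le s$ which is $0$ on $\varphi(I)$, is $1$ on $|w|=s$, and is harmonic in between. Then $h=h_1\circ\varphi$ is the harmonic measure of $\partial D$ in $D\setminus I$. Apply the reflection principle and Hopf's lemma to $h(-u^2)$ and $h(\pi+u^2)$ in $\operatorname{Re}u>0$. They give constants $\lambda_0,\lambda_\pi>0$ such that, as $z\to0$,

$$h(z)=(2\sqrt{\lambda_0}+o(1))\operatorname{Re}\sqrt{-z},\qquad h(\pi+z)=(2\sqrt{\lambda_\pi}+o(1))\operatorname{Re}\sqrt z.\tag{1}$$

Set

$$\gamma=\tfrac14(\lambda_0+\lambda_\pi)\quad\text{(Fourier)},\qquad \gamma=\tfrac12\max(\lambda_0,\lambda_\pi)\quad\text{(cosine or sine)}.$$

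**THEOREM 1.** *For each $\varepsilon>0$ there is a constant $C=C(D,L,\varepsilon)$ such that, if $n\ge C$ and $m\ge C\log n$, then*

$$C^{-1}\big[\log n+e^{(\gamma-\varepsilon)(\log n)^2/m}\big]\le nR(m,n)\le C\big[\log n+e^{(\gamma+\varepsilon)(\log n)^2/m}\big].$$

Since $R(m,n)$ is nonincreasing in $m$, we have the following consequence.

**COROLLARY.** *Suppose $m\sim c(\log n)^2/\log\log n$. If $c>\gamma$ then $R(m,n)\asymp n^{-1}\log n$, while if $0<c<\gamma$ then $R(m,n)=n^{-1}(\log n)^{\gamma/c+o(1)}$. If instead $m=O(\log n)$, then $R(m,n)\ge n^{-1+\delta}$ for some $\delta>0$ and all large $n$.*

For example, let $D$ be the ellipse with foci $0,\pi$ whose semi-axes sum to $\pi e^\kappa/2$. Then $\lambda_0=\lambda_\pi=1/(\pi\kappa^2)$, and $\gamma=1/(2\pi\kappa^2)$ for all three series.

If $D=\mathbb C\setminus(-\infty,-a]$, then $h$ is a multiple of $\operatorname{Re}\int_0^z[u(u-\pi)(u+a)]^{-1/2}du$, so that $\lambda_\pi/\lambda_0=a/(\pi+a)$. The Fourier series then needs only a fraction $(\pi+2a)/(2\pi+2a)$ of the number of coefficients needed by the cosine series. This fraction approaches $\frac12$ as $a\to0$.

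The cosine and sine coefficients *together* behave quite differently. The function $f(-i\log\zeta)$ is analytic and bounded near the upper unit semicircle, so by the Bernstein–Walsh theorem it is approximated there geometrically fast by polynomials in $\zeta$. This is the idea of Fourier extension (Huybrechs (2010)). The projection estimator for the span of $\{e^{ijx}:|j|\le m\}$ in $L^2(I)$ therefore has MISE at most $L(2m+1)/n+Ce^{-cm}$, and $O(\log n)$ coefficients suffice.

We prove Theorem 1 in Sections 3 and 4, using the following notation. Let $P$ be the orthogonal projection in $L^2(I)$ onto the span of $1$ and the trigonometric functions in use. For $j\in\mathbb Z$, let $g_j$ denote $\int_Ige^{ijx}dx$ (with $j$ even), $\int_Ig\cos jx\,dx$ or $\int_Ig\sin jx\,dx$, according to the series. Then

$$\sum_j|g_j|^2=\pi\|g\|^2,\qquad \sum_{|j|\le m}|g_j|^2\le\pi\|Pg\|^2,\tag{2}$$

with equality in the second relation for the Fourier and cosine series.

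Let $H$ be the space of functions $g=\sum_0^\infty c_l\varphi^l$ with real coefficients and $\|g\|_H^2=\sum c_l^2<\infty$. Note that $\|g\|_H\le\sup_D|g|$. Putting $\rho=\max_I|\varphi|$, the maximum principle gives

$$h_s(w)\ge\log(|w|/\rho)/\log(s/\rho).\tag{3}$$

Finally, $K$ is a large parameter, eventually equal to $\frac12\log n$, and

$$\sigma=2\gamma,\qquad\Delta=K^2/m.$$

Thus $2\sigma\Delta$ becomes $\gamma(\log n)^2/m$. Positive constants $c,C$ may depend on $D$, $L$ and the small parameters which have been fixed, but not on $K,m,n$ or $g$.

**3. The upper bound.** We first show that the high coefficients of $g$, regarded as a function of $K^2/j$, behave like the values of an entire function of exponential type $\sigma$.

**LEMMA 1.** *Given $\eta>0$, there are $a,C>0$ with the following property. Suppose $K\ge C$, $\|g\|\le1$ and $\|g\|_H\le e^K$. For each parity of $j$ (even only, for the Fourier series) there is an entire function $F$ such that*

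$$|F(t)|\le Ce^{\sigma|\operatorname{Im}t|+\eta|t|},\qquad |t|\le aK,\tag{4}$$

*and, for $j$ of that parity,*

$$\big|\,|jg_j|-K|F(K^2/j)|\,\big|\le Ce^{-K},\qquad |j|\ge K/a.\tag{5}$$

**PROOF.** Choose $d>0$ so that the closed $d$-neighbourhood of $I$ lies in $D$. There $|g|\le Ce^K$, and hence

$$|g^{(l)}|\le Ce^Kl!\,d^{-l}\quad\text{on }I.\tag{6}$$

On the curve $|\varphi|=1-1/K$ we have $|g|\le K^{1/2}e^K\le CK^{1/2}e^{Kh}$, by (3). Writing $M=\max_I|g|$, we deduce that $|g|\le\max(M,CK^{1/2})e^{Kh}$ inside this curve. By (1) and reflection, $h(z)\le C\operatorname{dist}(z,I)^{1/2}$. If $M\ge CK^{1/2}$, Cauchy's inequality on discs of radius $K^{-2}$ therefore gives $|g'|\le CMK^2$ on $I$, whence $1\ge\|g\|^2\ge cM^2K^{-2}$. In either case

$$|g|\le CKe^{Kh}\quad\text{within distance }d\text{ of }I.\tag{7}$$

Put $N=\lceil K\rceil$ and $r_y(x)=\sum_{l<N}g^{(l)}(y)(ix)^l$ for $y=0,\pi$. Integrating by parts $N$ times and using (6), we obtain

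$$\int_Ige^{ijx}dx=(i/j)[r_0(1/j)-(-1)^jr_\pi(1/j)]+O\big(e^K\{N/(d|j|)\}^N\big).\tag{8}$$

If $a$ is small, the remainder is $O(e^{-K}/|j|)$ for $|j|\ge K/a$.

To bound $r_0$, let $T$ be the Taylor polynomial of $g$ at $0$ of degree $N-1$. For each $\zeta>0$ there is a $C_1$ such that, for all complex $z$,

$$|T(z)|\le CK\exp\{K(2\sqrt{\lambda_0}\operatorname{Re}\sqrt{-z}+\zeta|z|^{1/2}+C_1|z|)\}.\tag{9}$$

Indeed, on a small disc $|z|\le b\le d/e$ we have $|T-g|\le C$ by (6), and (1) and (7) apply. Outside this disc, $|T|\le Ce^K(1+|z|/d)^N\le Ce^{C_1K|z|}$.

Now $r_0(x)=\int T(ixu)e^{-u}du$, the integral being taken along any ray $\arg u=\theta$ with $|\theta|<\pi/2$. Write $-ix=|x|e^{i\omega}$, with $|\omega|\le\pi$. If $|x|\le a/K$, $C_1a\le\zeta$ and $2\zeta<\cos\theta$, then (9) and completion of the square give

$$|r_0(x)|\le CK\exp\left\{K^2|x|\,\frac{[2\sqrt{\lambda_0}\,|\cos\frac12(\omega+\theta)|+\zeta]^2}{4(\cos\theta-2\zeta)}\right\}.$$

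Moreover,

$$\inf_{|\theta|<\pi/2}\frac{\cos^2\frac12(\omega+\theta)}{\cos\theta}\le(\cos\omega)_+.$$

To see this take $\theta=\omega$ if $|\omega|<\pi/2$, take $\theta=\pm\pi-\omega$ if $|\omega|>\pi/2$, and let $\theta\to\omega$ if $|\omega|=\pi/2$. By compactness, finitely many values of $\theta$ achieve this bound to within any prescribed error for all $\omega$. Choosing these first, then $\zeta$, and then $a$, we find that

$$|r_0(x)|\le CK\exp\{K^2[\lambda_0(\operatorname{Im}x)_++\eta|x|]\},\qquad|x|\le a/K.$$

The same bound holds for $r_\pi$, with $\lambda_\pi(-\operatorname{Im}x)_+$ in place of $\lambda_0(\operatorname{Im}x)_+$.

Let $r=r_0-(-1)^jr_\pi$. For the Fourier series take $F(t)=K^{-1}r(t/K^2)e^{i(\lambda_0-\lambda_\pi)t/2}$. For the cosine and sine series take respectively the odd and even parts of $K^{-1}r(t/K^2)$. Then (4) holds, and (5) follows from (8). ∎

The missing coefficients correspond to the gap $|t|<\Delta$. The next result bounds the cost of extrapolating across it.

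**PROPOSITION 1.** *Given $\varepsilon>0$, there is a $C$ such that if $K\ge C$, $m\ge CK$, $\|g\|\le1$ and $\|g\|_H\le e^K$, then*

$$|g_j|\le Ce^{\varepsilon\Delta}K/|j|,\qquad|j|>m.\tag{10}$$

*If also $\|g\|\ge\frac12$, then*

$$\|Pg\|^2\ge C^{-1}e^{-(2\sigma+\varepsilon)\Delta}.\tag{11}$$

**PROOF.** Assume $\varepsilon<1$, and apply Lemma 1 with $\eta=\varepsilon/16$. Inequality (10) is immediate.

For (11), fix a parity and call the points $t_j=K^2/j$ *nodes*. Put $\tau=\sigma+\varepsilon$ and $\delta=\frac14e^{-\tau-\tau/\varepsilon}$. For $j>0$ we have $t_j-t_{j+2}\le2K^2/j^2=2t_j^2/K^2$. We may therefore take $\Lambda=a_1K$, with $a_1\le\min(1,a/2)$ so small that neighbouring nodes in $[-\Lambda,\Lambda]$ are at most $\delta/4$ apart. Set

$$p=\lceil\varepsilon\Delta\rceil,\qquad \nu=e^{-\varepsilon\Lambda/10},\qquad \mu=\|Pg\|+\nu,\qquad W(t)=F(t)e^{-\varepsilon t^2/\Lambda}.$$

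By enlarging $C$ we may suppose that $\Delta\le\Lambda/8$ and $p\le\Lambda/4$.

Let $Q$ be the rectangle $|\operatorname{Re}t|\le\Lambda$, $|\operatorname{Im}t|\le\Lambda/2$. For large $K$, (4) gives

$$|W(t)|\le\nu e^{\tau|\operatorname{Im}t|}\quad\text{on }\partial Q\text{, and for real }t\text{ with }\Lambda/2\le|t|\le\Lambda.\tag{12}$$

Let $M$ be the larger of $\nu$ and $\max_{[-\Lambda,\Lambda]}|W|$. The maximum principle in the upper and lower halves of $Q$ shows that $|W|\le Me^{\tau|\operatorname{Im}t|}$ in $Q$. Cauchy's inequality on discs of radius $p$ then gives $|W^{(p)}|\le Me^{\tau p}$ on $[-3\Lambda/4,3\Lambda/4]$.

In any interval of length $\delta$ contained in $[\Delta,3\Lambda/4]$, the weights $K^2/j^2$ of the nodes sum to at least $\delta/4$. These nodes have $j\le m$, so $\sum(K^2/j^2)|F(t_j)|^2\le C\mu^2$ by (2) and (5). Hence the interval contains a node at which $|W|\le C\mu$.

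Given $t\in[\Delta,\Lambda/2]$, choose such a node $u_l$ in $[t+2l\delta,t+(2l+1)\delta]$ for each $0\le l<p$. We have $|t-u_l|\le2(l+1)\delta$ and $|u_l-u_k|\ge|l-k|\delta$. The absolute values at $t$ of the Lagrange basis polynomials for these points therefore sum to at most $p4^{p-1}\le8^p$. The interpolation error is at most $M(2\delta e^\tau)^p\le\frac12Me^{-\tau\Delta}$. Arguing in the same way for negative $t$, and using (12), we obtain

$$|W(t)|\le\mu_1\equiv C8^p\mu+\tfrac12Me^{-\tau\Delta}\quad\text{for real }t,\quad\Delta\le|t|\le\Lambda.$$

The function $v(t)=\operatorname{Re}\sqrt{\Delta^2-t^2}$ is harmonic off the real rays $|t|\ge\Delta$. It is at least $|\operatorname{Im}t|$ everywhere, and at most $\Delta$ on the real axis. The maximum principle in the slit rectangle gives $|W|\le\mu_1e^{\tau v}$. Thus $M\le\mu_1e^{\tau\Delta}$, and so $M\le C8^pe^{\tau\Delta}\mu$.

It follows that $|F|\le Ce^{(\sigma+5\varepsilon)\Delta}\mu$ on $[-\Delta,\Delta]$. Use this in (5) for $|j|>m$, and sum over the parities. By (2),

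$$\tfrac14\le\|g\|^2\le Ce^{(2\sigma+11\varepsilon)\Delta}(\|Pg\|^2+\nu^2).$$

The term involving $\nu^2$ is less than $\frac18$ when $K$ and $m/K$ are large. Since $\varepsilon$ is arbitrary, (11) follows. ∎

**PROOF OF THE UPPER BOUND IN THEOREM 1.** Put $K=\frac12\log n$. Define $\hat y$ in the range of $P$ by requiring $\int_I\hat yu=n^{-1}\sum_iu(X_i)$ for every $u$ in that range. Then $\hat y$ is a function of the given statistics. It has mean $Pf$, and its covariance operator is at most $L/n$. Let $\hat f$ minimize

$$\|Pg-\hat y\|^2+n^{-1}\|g\|_H^2,\qquad g\in H.$$

Give $H$ the inner product for which $\langle g,g\rangle=\|g\|^2+n^{-1}\|g\|_H^2$. Define self-adjoint operators $A$ and $S$, lying between $0$ and $1$, by $\langle Ag,g\rangle=\|g\|^2$ and $\langle Sg,g\rangle=\|g-Pg\|^2$. Then

$$\langle(1-S)g,g\rangle=\|Pg\|^2+n^{-1}\|g\|_H^2.$$

A unit vector either satisfies (11) or has $n^{-1}\|g\|_H^2\ge\frac34$. Consequently $(1-S)^{-1}\le B\equiv Ce^{(2\sigma+\varepsilon)\Delta}$.

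The function $E\hat f$ minimizes $\|P(g-f)\|^2+n^{-1}\|g\|_H^2$. Comparison with $g=f$ shows that the bias $b=E\hat f-f$ satisfies $\|Pb\|^2\le L^2/n$ and $\|b\|_H\le2L$. Hence $\|b\|^2\le5L^2B/n$.

Regarding $P$ as a map from $H$ to $L^2(I)$, we have $\hat f=(1-S)^{-1}P^*\hat y$ and $P^*P\le1-S$. The covariance of $\hat f$ is therefore at most $(L/n)(1-S)^{-1}\le(L/n)(1+BS)$, so that

$$E\|\hat f-E\hat f\|^2\le(L/n)(\operatorname{tr}A+B\operatorname{tr}S).$$

On the subspace $\varphi^lH$, which has codimension $l$, we have $\|g\|\le C\rho^l\|g\|_H$. Thus $\operatorname{tr}A\le\sum_l\min(1,Cn\rho^{2l})\le C\log n$. By (2) and (10),

$$\operatorname{tr}S\le Ce^{2\varepsilon\Delta}\sum_{j>m}K^2/j^2\le Ce^{3\varepsilon\Delta}.$$

The MISE is therefore at most $Cn^{-1}[\log n+e^{(2\sigma+4\varepsilon)\Delta}]$, as required. ∎

**4. The lower bound.** We construct an analytic function which is large near the boundary although its first $m$ coefficients are small. The starting point is the function $\cos(\sigma\sqrt{t^2-\Delta^2})$, familiar from extremal problems for functions of exponential type. A Hankel transform carries it back to the variable $x$.

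**PROPOSITION 2.** *Given $\varepsilon>0$, there is a $C$ such that if $K\ge C$ and $CK\le m\le K^2/C$, then some $g\in H$ satisfies*

$$\int_Ig=0,\quad\sup_D|g|\le e^K,\quad\sup_I|g|\le e^{K/10},\quad\|Pg\|\le1,\quad\|g\|^2\ge e^{(2\sigma-\varepsilon)\Delta}.$$

**PROOF.** We may suppose that $\varepsilon$ is small, and then that $K$, $\Delta$ and $K/\Delta$ are as large as we please. For the cosine and sine series we may also suppose, after the reflection $x\mapsto\pi-x$, that $\lambda_0\ge\lambda_\pi$.

*Construction on the line.* Put $\sigma_1=(1-2\varepsilon)\sigma$, $\Delta_1=(1-\varepsilon)\Delta$, and

$$F(t)=q(t)\left[\frac{\sin(\varepsilon\sigma t/4)}{t}\right]^4\cos\Big(\sigma_1\sqrt{t^2-\Delta_1^2}\Big).$$

For the Fourier, cosine and sine series respectively, $q(t)$ is

$$e^{-i(1-\varepsilon)(\lambda_0-\lambda_\pi)t/2},\qquad it,\qquad\alpha+\beta t^2.$$

The real numbers $\alpha,\beta$ satisfy $\alpha^2+\beta^2=1$ and will be chosen later. All estimates are uniform in them.

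We have $\int_{|t|\ge\Delta_1}|F|^2\le C$ and $\int|F|^2\le Ce^{2\sigma\Delta}$. By the Paley–Wiener theorem, $F(t)=\int\psi(\xi)e^{-i\xi t}d\xi$, where $\psi$ is real and compactly supported, and $\int|\psi|\le Ce^{\sigma\Delta}$. In the Fourier case its support lies in $(1-\varepsilon)[-\lambda_\pi,\lambda_0]$. Otherwise its support lies in $(1-\varepsilon)[-\lambda_0,\lambda_0]$, and $\psi$ is odd (cosine) or even (sine).

Using the Bessel function $J_0$, define the entire functions

$$G_+(z)=K\int_0^\infty\psi(\xi)J_0(2K\sqrt{z\xi})\,d\xi,\qquad G_-(z)=-K\int_{-\infty}^0\psi(\xi)J_0(2K\sqrt{z\xi})\,d\xi.$$

Let $G$ equal $G_+$ on $x>0$ and $G_-$ on $x<0$. It is even in the cosine case and odd in the sine case. Also $|G|\le CKe^{\sigma\Delta}$, and $G\in L^2(\mathbb R)$ because the Hankel transform is unitary. In the formula $\int_0^\infty J_0(2\sqrt{x\xi})e^{-sx}dx=s^{-1}e^{-\xi/s}$, let $s$ approach the imaginary axis. This gives

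$$\hat G(\omega)\equiv\int Ge^{i\omega x}dx=(iK/\omega)F(K^2/\omega).\tag{13}$$

Put $U(x)=G(x)e^{-Kx^2}$. Then $\hat U$ is the convolution of $\hat G$ with the $N(0,2K)$ density, $\phi$ say. The sum $\sum_{|j|\le m}\phi(j-\omega)$ is bounded, and it is at most $Cm\,e^{-\varepsilon^2m^2/(4K)}$ when $|\omega|>m/(1-\varepsilon)$. Jensen's inequality and (13) yield

$$\sum_{|j|\le m}|\hat U(j)|^2\le C\int_{|t|\ge\Delta_1}|F|^2+Cm\,e^{-\varepsilon^2m^2/(4K)}\int|F|^2\le C.\tag{14}$$

As $\Delta\to\infty$, dominated convergence shows that $F/\cosh(\sigma_1\Delta_1)$ has a nonzero limit in $L^2(\mathbb R)$. The same is true of $\Phi/\cosh(\sigma_1\Delta_1)$, where $\Phi(y)=K^{-1}G(y/K^2)$, because $F\mapsto\Phi$ is a multiple of an isometry not depending on $K$. Hence

$$\int U^2=\int\Phi(y)^2e^{-2y^2/K^3}dy\ge c\,e^{2\sigma_1\Delta_1}.\tag{15}$$

*Extension to $D$.* Recall that $|J_0(z)|\le e^{|\operatorname{Im}z|}$. By (1) there are $\theta_1\in(0,1)$ and a small $b>0$ such that $|G_+(z)|\le CKe^{\sigma\Delta}e^{\theta_1Kh(z)}$ for $|z|\le b$. Fix $\theta_1<\theta_2<\theta_3<1$. After reducing $b$ we have

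$$(\theta_2-\theta_1)h(z)+\operatorname{Re}z^2>0,\qquad0<|z|\le b,\tag{16}$$

since $\operatorname{Re}z^2>0$ when $|\arg z|<\pi/4$, and $h(z)\ge c|z|^{1/2}$ otherwise.

Let $\chi$ be a smooth cut-off, equal to $1$ on $|z|\le b/2$ and to $0$ on $|z|\ge b$. Set $g_*(z)=\chi(z)G_+(z)e^{-Kz^2}$. In the Fourier case add the term $\chi(z-\pi)G_-(z-\pi)e^{-K(z-\pi)^2}$, to which the same estimates apply at $\pi$.

Use $w=\varphi(z)$ as the variable, and extend $g_*$ by zero. By (3) and the maximum principle we can choose $s>1$ so that the subharmonic function $u=\theta_3h_s$ is at least $\theta_2h_1$ in the unit disc. Since $K/\Delta$ is large, (16) gives

$$|g_*|\le CKe^{\sigma\Delta+Ku},\qquad|\bar\partial g_*|\le e^{-2c_1K+Ku}$$

for some $c_1>0$.

We use Hörmander's theorem (1990, Theorem 4.4.2) in the following form. If $\Psi$ is subharmonic on a disc and $\int|v_0|^2e^{-\Psi}<\infty$, then $\bar\partial v=v_0$ has a solution with $\int|v|^2e^{-\Psi}\le C\int|v_0|^2e^{-\Psi}$, where $C$ depends only on the disc. Apply it on $|w|<s$ with $v_0=\bar\partial g_*$ and $\Psi=2Ku$, taking the solution of least norm. Then $g=g_*-v$ is analytic there, and the mean value inequality gives

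$$\sup_D|g|\le CKe^{\sigma\Delta+\theta_3K}\le e^K.$$

Choose a fixed small $r$ such that $u\le c_1/2$ within distance $r$ of $\varphi(I)$. By the Cauchy–Pompeiu formula, the value of $|v|$ at the centre of a disc of radius $r$ is at most $C(r^{-1}\|v\|_{L^2}+r\sup|\bar\partial v|)$, both norms being taken over that disc. Therefore $|v|\le e^{-c_1K}$ on $\varphi(I)$. Replacing $g(z)$ by $\frac12[g(z)+\overline{g(\bar z)}]$, we obtain $g\in H$ with the same bound on $D$, and with $|g-g_*|\le e^{-c_1K}$ on $I$.

*The coefficients of $g$.* The part of $U$ on $|x|\ge b/2$ is $O(e^{-cK})$ in both $L^1$ and $L^2$. Up to an error $O(e^{-cK})$, the coefficient $g_j$ is therefore $\hat U(j)$, $\hat U(j)/2$ or $\hat U(j)/(2i)$ in the three cases. As $m\le K^2$, we deduce from (14) and (15) that

$$\sum_{|j|\le m}|g_j|^2\le C,\qquad\|g\|^2\ge c\,e^{2\sigma_1\Delta_1}.$$

Also $\sup_I|g|\le CKe^{\sigma\Delta}\le e^{K/10}$.

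For the Fourier and cosine series it follows that $\|Pg\|\le C$. For the sine series, the range of $P$ has one further dimension orthogonal to the sines. Since $g$ depends linearly on $(\alpha,\beta)$, we may choose these numbers so that its component in that dimension vanishes. Then $\|Pg\|\le C$ again.

In particular the mean of $g$ is bounded. Subtract the mean and divide by a constant. Since $\sigma_1\Delta_1\ge(1-3\varepsilon)\sigma\Delta$ and $\varepsilon$ is arbitrary, the proposition follows. ∎

It remains to show that the empirical coefficients cannot detect such a perturbation. We smooth by splitting and integration by parts, as in the central limit theorems in total variation of Bally and Caramellino (2016). Here the constants must grow only polynomially with $m$.

**LEMMA 2.** *Let $f_0=1/\pi$ and $f_1=f_0+\psi$ be densities on $I$ with $\sup|\psi|\le n^{-9/20}$, and let $2\le m\le(\log n)^2$. The total variation distance between the laws of the chosen statistics under $f_0$ and $f_1$ is at most $n^{1/2}\|P\psi\|+o(1)$, uniformly as $n\to\infty$.*

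**PROOF.** Let $\mathbf e(x)$ be the vector of trigonometric functions in use. Divide $I$ into $N=13m$ equal cells, and let $y_l$ be any point of the $l$th cell. A linear combination $T$ of the components of $\mathbf e'$ satisfies $\|T'\|\le m\|T\|$, and so

$$\Big|\frac\pi N\sum_lT(y_l)^2-\|T\|^2\Big|\le\frac\pi N\int_I|(T^2)'|\le\tfrac12\|T\|^2.$$

Thus the eigenvalues of $\Sigma(y)=\sum_l\mathbf e'(y_l)\mathbf e'(y_l)^\top$ are at least $1$. For a unit vector $\mathbf a$ put $V_l(y)=\mathbf e'(y_l)^\top\Sigma(y)^{-1}\mathbf a$. Then $\sum_lV_l\mathbf e'(y_l)=\mathbf a$, and both $V_l$ and $\partial V_l/\partial y_l$ are bounded by $m^C$.

Let $Y_1,\dots,Y_N$ be independent, $Y_l$ having density $p_l(y)=(2N/\pi)\sin^2Ny$ on the $l$th cell. Call $Z=\sum_l\mathbf e(Y_l)$ a *block*. If $\Psi$ is smooth and bounded, with bounded derivatives, integration by parts gives

$$E\,\partial_{\mathbf a}\Psi(Z)=E[\Psi(Z)\xi],\qquad\xi=-\sum_l\big(\partial V_l/\partial y_l+V_l\,p_l'/p_l\big).$$

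Here $E\xi=0$, and $E\xi^2\le m^C$ because $\int(p_l')^2/p_l=4N^2$. For a sum of $r$ independent blocks the same identity holds with the average of the $r$ variables $\xi$. Apply this three times. It shows that if $|\Psi|\le1$, the convolution of $\Psi$ with the law of a sum of $3r$ blocks has third derivatives bounded by $m^Cr^{-3/2}$.

Let $k=\lfloor n^{4/5}\rfloor$. Since $k\|\psi\|^2\to0$, we may take the first $k$ observations to be uniform under both hypotheses, at a cost $o(1)$ in total variation. The uniform density is a mixture in which each $p_l$ has weight $1/(2N)$. Except with probability at most $Ne^{-k/(16N)}=o(1)$, each of these components is selected at least $k/(4N)$ times. Conditionally on such a selection, $\sum_1^k\mathbf e(X_i)$ contains $3\lfloor k/(12N)\rfloor$ independent blocks. Therefore

$$E\,\Psi\Big(\sum_1^n\mathbf e(X_i)\Big)=E\,\tilde\Psi\Big(\sum_{k+1}^n\mathbf e(X_i)\Big)+o(1).$$

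The function $\tilde\Psi$ is the same under both hypotheses, is bounded by $1$, and has third derivatives bounded by $m^Ck^{-3/2}$. By Lindeberg's argument, the remaining summands may be replaced by normal vectors with the same means and covariances. The error is at most $nm^Ck^{-3/2}=o(1)$.

It remains to compare two normal laws. For a linear combination $T$ of the components of $\mathbf e$,

$$\operatorname{Var}_1T=(1+O(n^{-9/20}))\operatorname{Var}_0T,\qquad(E_1T-E_0T)^2\le\pi\|P\psi\|^2\operatorname{Var}_0T.$$

The first relation holds because $\operatorname{Var}_iT=\min_c\int(T-c)^2f_i$. The second holds because $T-E_0T$ lies in the range of $P$. The Kullback–Leibler divergence of the normal laws is thus at most $\frac\pi2n\|P\psi\|^2+O(mn^{-9/10})$, and Pinsker's inequality completes the proof. ∎

**PROOF OF THE LOWER BOUND IN THEOREM 1.** First let $u_1,\dots,u_k$ be an orthonormal basis in $L^2(I)$ for the real polynomials in $\varphi$ of degree at most $k$ which integrate to zero. The inequalities of Nikolskii and Bernstein on the segment $\varphi(I)$ give $\sup_D|u|\le C^k\|u\|$ on their span.

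Take $k=\lfloor c\log n\rfloor$ with $c$ small. For large $n$ the $2^k$ functions $1/\pi+\delta n^{-1/2}\sum\pm u_l$ belong to $\mathcal A$. Changing one sign gives a Kullback–Leibler divergence $O(\delta^2)$ for the whole sample. For small fixed $\delta$, Assouad's lemma (Tsybakov (2009, Chapter 2)) gives $R(m,n)\ge cn^{-1}\log n$.

Put $K=\frac12\log n$. If $m>K^2/C$, the exponential term in the theorem is bounded and nothing more is needed. Otherwise take $g$ from Proposition 2, and let

$$f_1=1/\pi+\delta n^{-1/2}g,\qquad\delta=\min(\tfrac14,L-1/\pi).$$

For large $n$, both $f_0=1/\pi$ and $f_1$ belong to $\mathcal A$. By Lemma 2 the corresponding laws of the statistics are within $\frac12$ in total variation. The two-point inequality gives

$$R(m,n)\ge\tfrac1{16}\|f_1-f_0\|^2\ge cn^{-1}e^{(2\sigma-\varepsilon)\Delta}.$$

Together the two bounds prove the theorem. ∎

**5. Polynomials with bounded Fourier sums.** Let $P$ be the Fourier projection with cut-off $2m$, which retains the constant and the first $m$ pairs of Fourier coefficients. Put

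$$B_{k,m}=\sup\{\|p\|/\|Pp\|:\ p\ne0\text{ an algebraic polynomial of degree}\le k\}.$$

This is infinite when $k>2m$, and it suffices to consider real $p$. The proof of Theorem 3.1 of Adcock, Hansen and Shadrin (2014) gives a lower bound for $B_{k,m}^2$ of order $(k/m)(9/4)^{k^2/(8m)}$. (The factor $8$ is omitted from display (3.4) of their arXiv version.) The first assertion below is their conjecture (3.9), of which we know no earlier proof.

**THEOREM 2.** *There is an absolute constant $C$ such that $B_{k,m}\le C^{k^2/m}$ whenever $1\le k\le2m$. If $m/k\to\infty$ and $k^2/m\to\infty$, then*

$$\log B_{k,m}\sim\frac{k^2}{2\pi m}.$$

**PROOF.** Take $D$ to be the ellipse of Section 2 with $\kappa=1$, so that $\sigma=1/\pi$ and $\Delta=K^2/(2m)$. If $\|p\|=1$ then $\sup_D|p|\le Cke^k$. Inequality (11), with $K=(1+\varepsilon)k$, gives the upper half of the asymptotic formula.

For the lower half, take $g$ from Proposition 2 with $K=k$. By Bernstein's approximation theorem there is a polynomial $p$ of degree at most $k$ with $\sup_I|g-p|\le Ce^{-k}\sup_D|g|\le C$. Hence $\|Pp\|\le C$ and $\|p\|\ge\|g\|-C$, as required.

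For the uniform bound, apply Proposition 1 with $K$ a large fixed multiple of $k$. If $m\ge C_1k$, then (11) and (10) give respectively

$$B_{k,m}\le Ce^{Ck^2/m},\qquad1-B_{k,m}^{-2}\le C(k^2/m)e^{Ck^2/m}.$$

The second proves the assertion when $k^2/m$ is small, and the first does so otherwise.

If $k/2\le m<C_1k$, it is enough to show that $B_{2m,m}\le C^m$. For $p$ of degree at most $2m$, integration by parts gives $p_{2l}=Q(l)/l^{2m}$ for $l\ne0$, where $Q$ is a polynomial of degree less than $2m$. Interpolate $Q$ at $\pm1,\dots,\pm m$, where $|Q|\le Cm^{2m}\|Pp\|$. At $|l|>m$, each Lagrange basis polynomial has modulus at most $m(2|l|)^{2m-1}/(m!)^2$. Therefore $|p_{2l}|\le C^m\|Pp\|/|l|$, and (2) completes the proof. ∎
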